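# When is a large network with independent random delays stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose transmission lines have different delays are commonly studied through an averaged equation with a distributed delay. We determine the linear stability threshold of the network itself, and the growth rate beyond it. We assume independent delays with Hölder continuous laws and exponential tails, individually weak connections of bounded total squared strength, polylogarithmic diameter, and bounded transient amplification. Apart from marginal cases, a large network is stable with high probability exactly when the averaged equation is stable and a frequency-dependent Perron root stays below one. As an application, consider a random inhibitory network with $k$ inputs per neuron, where $k$ exceeds every power of the logarithm of the size, and gamma delays at least as dispersed as the exponential. Its averaged equation is stable at every gain, but the network loses stability at an explicit multiple of $\sqrt k$.

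---

Neurons receive strong recurrent inhibition through axons of widely different lengths. Delayed negative feedback readily produces oscillation, yet sustained collective oscillation is not the usual state of the brain. How much feedback can a network tolerate when every line has its own delay?

Omi and Shinomoto [1] approached this question by averaging over the lines. For gamma distributed delays of shape $\kappa\le1$ they found perfect stability: no inhibitory gain destabilizes the averaged equation. Dispersion stabilizes other averaged models as well [2,3], and the averaging has been justified at fixed coupling over finite time intervals [4]. These results do not decide the stability of an individual network, particularly when the gain grows with its size.

Disorder, on the other hand, is a known cause of instability [5]. When all lines share one delay or one kernel, the problem reduces to the eigenvalues of a single random matrix [6,7]. Much is known about such matrices with structured means [8,9] or variances [10], including recent lower bounds on the spectral radius for centered matrices with doubly stochastic variances [11,12]. With a different delay on each line this reduction fails, because the random matrix changes with the spectral parameter.

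Here we obtain a sharp criterion for independent delays, under the hypotheses (H1)–(H5) below. The mean connectivity may have any rank and unbounded norm, the graph may be sparse and fixed, and the elements may differ from one another. The criterion shows that the averaged equation misses a second instability, which ends the perfect stability of [1] at a gain of order $\sqrt k$. Our estimates below threshold use the matrix concentration theorems of [13,14]. The main new step proves instability above threshold by analytic continuation along short paths of the network.

We consider $n$ neurons obeying

$$\dot x_i(t)=-x_i(t)+F\Big(\sum_{j}w_{ij}x_j(t-d_{ij})+s_i\Big).\tag{1}$$

This is the network of [1], with the membrane time constant as the unit of time and a graded response $F$ in place of the sign function. Its stationary states do not depend on the delays. We linearize about one of them and absorb the slopes of $F$ into the weights. The characteristic matrix is then

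$$\Delta(\lambda)=P(\lambda)-A(\lambda),\qquad P=\operatorname{diag}(p_i),\qquad A_{ij}=w_{ij}e^{-\lambda d_{ij}},\tag{2}$$

with $p_i=1+\lambda$. Other element dynamics are included by allowing other inverse transfer functions $p_i$. A *root* is a zero of $\det\Delta$. The network is *stable* if no root has $\operatorname{Re}\lambda\ge0$, and *unstable* if some root has $\operatorname{Re}\lambda>0$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the largest absolute row or column sum. "Whp" means with probability tending to one as $n\to\infty$. Fix $M\ge2$, and put $\epsilon=(\log n)^{-K}$ and $\ell=(\log n)^M$, where $K$ will depend only on $M$. We assume the following.

**(H1)** The $p_i$ are deterministic and analytic near $\operatorname{Re}\lambda\ge-1/(2M)$. There they satisfy $|p_i|\ge(1+|\lambda|)^{1/M}/M$ and $|p_i|+|p_i'|\le M(1+|\lambda|)^M$.

**(H2)** All weights and delays are independent, $|w_{ij}|\le\epsilon$, and $\|(\mathbb Ew_{ij}^2)\|_*\le M$. The weights may be deterministic.

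**(H3)** The delays satisfy $d_{ij}\ge0$, $\mathbb Ee^{d_{ij}/M}\le M$, and $\mathbb P(d_{ij}\in I)\le M|I|^{1/M}$ for every interval $I$. Their laws may differ.

**(H4)** Whp every neuron reaches every other by a directed path of at most $\ell$ lines, each with $|w_{ij}|\ge n^{-M}$.

The averaged equation has characteristic matrix $\bar\Delta=P-\mathbb EA$. Let $\bar\alpha$ be the least number $\ge-1/(2M)$ such that $\bar\Delta$ is invertible for $\operatorname{Re}\lambda>\bar\alpha$. In that half-plane define

$$R=\bar\Delta^{-1},\qquad X=A-\mathbb EA,\qquad Q_{ij}=|R_{ij}|^2,\qquad V_{ij}=\mathbb E|X_{ij}|^2,$$

$$\rho(\lambda)=\text{the spectral radius of }Q(\lambda)V(\lambda).\tag{3}$$

The matrix $V$ converts the power of the neurons into the power of their incoherent inputs, and $Q$ converts it back. Put $\tilde\rho=\max(\rho,1/2)$. The last hypothesis limits transient amplification.

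**(H5)** We have $\bar\alpha\le M$, and for $\operatorname{Re}\lambda>\bar\alpha$ and $m\ge0$,

$$\|R\|\le M\big(1+(\operatorname{Re}\lambda-\bar\alpha)^{-M}\big),\qquad \|V(QV)^m\|_*\le M\tilde\rho^{\,m}.$$

The second inequality is analogous to the power condition of [11]. With a suitable constant, it holds in two common cases:

- The model is invariant in law under a transitive permutation group. Then $Q$ and $V$ have constant row and column sums.
- The entries of $V$ are within a fixed factor $C$ of one another. Then those of $V_m=V(QV)^m$ are within a factor $C^2$, so $tV\le V_m\le C^3tV$ for some $t$. Multiplying by $Q$ and comparing spectral radii gives $t\le\rho^m$.

Finally, define

$$r(a)=\sup_\omega\tilde\rho(a+i\omega),\qquad \alpha=\inf\{a>\bar\alpha:r(a)<1\},\qquad \rho_*=\sup_\omega\rho(i\omega),$$

the last when $\bar\alpha<0$. These quantities are deterministic and may depend on $n$.

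**Theorem 1.** *For every $M$ there is a $K$ such that, under (H1)–(H5), the following hold for each fixed $0<\delta\le1/2$.*

*(a) If $\bar\alpha\le-\delta$, then whp every root with $\operatorname{Re}\lambda\ge0$ satisfies $\rho(\lambda)>1-\delta$. If also $\rho_*\le1-\delta$, the network is whp stable.*

*(b) If $\alpha\ge\delta$, the largest real part of a root is $\alpha+o(1)$ in probability.*

*(c) The network is whp unstable if $\bar\alpha\ge\delta$, or if $\bar\alpha\le-\delta$ and $\rho_*\ge1+\delta$.*

We prove this through three lemmas. Write $G=\Delta^{-1}$, with $\|G\|^{-1}=0$ at a root. Positive constants $c,C$ depend only on $M$ unless stated otherwise, and $n$ is large. Set

$$B=(\ell\log n)^M,\qquad\Lambda=B^2\ell^2\log^3n,\qquad N=\epsilon^{-1/20},\qquad\theta=\epsilon^{1/3}\log^2n.$$

Choose $K>24$ so large that $\Lambda^M/N\to0$. Then also $\theta=o(\epsilon^{1/4})$. We shall use $\|Q\|_*\le\|R\|^2$, together with the following consequence of (H1) and (H2):

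$$\|G\|,\|R\|\le1/n\quad\text{when }\operatorname{Re}\lambda\ge0,\ |\lambda|\ge n^{2M}.\tag{4}$$

**Lemma 1.** *The function $\log r$ is convex and nonincreasing on $(\bar\alpha,\infty)$, and $r(a_1)=1/2$ for a constant $a_1=a_1(M)\ge M+1$. Consequently $r(\alpha+t)\le1-c\min(t,1)$ for $t>0$.*

*Proof.* Let $\Phi_m=\mathbf 1^T(QV)^m\mathbf 1$. This is the squared norm of an analytic function with values in a Hilbert space, namely a direct sum of tensor products of the $R_{ij}\in\mathbb C$ and the $X_{ij}\in L^2$. By the three-lines theorem, $\sup_\omega\Phi_m(a+i\omega)$ is log-convex in $a$. By (H5),

$$\rho^m\le\Phi_m\le nM\|R\|^2\tilde\rho^{\,m-1}.$$

Hence $\max(\sup_\omega\Phi_m^{1/m},1/2)\to r(a)$ as $m\to\infty$, and $r$ is log-convex.

For $a\ge M+1$ we have $\rho(a+i\omega)\le4M^3\max_{ij}\mathbb Ee^{-2ad_{ij}}$. By (H3), this is at most $1/2$ beyond some $a_1(M)$. A convex function that is eventually constant is nonincreasing. The last assertion follows from convexity between $\alpha$ and $a_1$. ∎

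Next we estimate $G$ below threshold. We use the following combination of [13, Theorem 2.5] and [14, Theorem 2.2].

Let $H=H_0+\sum Z_\nu$ be a self-adjoint $d\times d$ matrix, where $H_0$ is deterministic and the $Z_\nu$ are independent, centered and self-adjoint, with $\|Z_\nu\|\le\beta$. Let $\sigma^2=\|\mathbb E(H-H_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Write the Gaussian matrix with the same mean and covariance as $H_0+\sum H_\nu g_\nu$, with independent standard normal $g_\nu$. Put $H_{\rm free}=H_0\otimes1+\sum H_\nu\otimes\mathsf s_\nu$, where the $\mathsf s_\nu$ are free standard semicircular elements. Then, with probability at least $1-(d+1)e^{-t}$, the spectra of $H$ and $H_{\rm free}$ are within Hausdorff distance

$$C\big[(v\sigma)^{1/2}(\log d)^{3/4}+vt^{1/2}+\beta^{1/3}\sigma^{2/3}t^{2/3}+\beta t\big],\tag{5}$$

where $C$ is universal. Moreover, $\|H_{\rm free}\|\le2\sigma$ if $H_0=0$.

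**Lemma 2.** *Fix $\lambda$ with $\operatorname{Re}\lambda\ge0$, $\operatorname{Re}\lambda>\bar\alpha$, $\rho<1$ and $\|R\|\le\epsilon^{-1/2}$. There is a deterministic $\Gamma$ with*

$$\max\Big\{\|R\|,\sqrt{\frac{\rho}{M(1-\rho)}}\Big\}\le\Gamma\le\frac{C(1+\|R\|)^3}{(1-\tilde\rho)^2}\tag{6}$$

*such that $\big|\,\|G\|^{-1}-\Gamma^{-1}\big|\le C\theta$ with probability at least $1-3ne^{-\log^2n}$.*

*Furthermore, whp $\|G\|\le C\epsilon^{-1/4}$ throughout the set $U$ of such points at which $\|R\|\le N$ and $\rho\le1-1/N$.*

*Proof.* Apply (5) with $t=\log^2n$ to

$$H=\begin{pmatrix}0&\Delta\\\Delta^*&0\end{pmatrix}.$$

Here $\sigma^2\le M$ and $v,\beta\le2\epsilon$. Thus $\|G\|^{-1}=\operatorname{dist}(0,\operatorname{sp}H)$ is within $C\theta$ of the corresponding quantity for $H_{\rm free}$.

To describe that operator, represent the Gaussian counterpart of $X_{ij}$ as $\sum_{\nu=1}^2\chi_{ij\nu}g_{ij\nu}$. Then $\sum_\nu|\chi_{ij\nu}|^2=V_{ij}$ and $\sum_\nu\chi_{ij\nu}^2=\mathbb EX_{ij}^2$. As in [15], realize each semicircular element as $\mathsf l+\mathsf l^*$ on the full Fock space. The creation operators $\mathsf l$ are isometries with mutually orthogonal ranges. The upper right block of $H_{\rm free}$ is $\bar\Delta-L-L'$, where

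$$L=\sum\chi_{ij\nu}\,e_ie_j^T\otimes\mathsf l_{ij\nu},\qquad L'=\sum\chi_{ij\nu}\,e_ie_j^T\otimes\mathsf l_{ij\nu}^*.$$

This block almost factorizes:

$$(1-L'R)\,\bar\Delta\,(1-RL)=\bar\Delta-L-L'+L'RL.\tag{7}$$

The last term is the scalar matrix with entries $(\mathbb EX_{ij}^2)R_{ji}$. Since $V_{ij}\le\epsilon^2$, Cauchy–Schwarz bounds its absolute row and column sums, and hence its norm, by $\epsilon\sqrt M\|R\|\le C\theta$.

It therefore suffices to prove (6) for $\Gamma=\|G_0\|$, where

$$G_0=(1-RL)^{-1}R\,(1-L'R)^{-1}.$$

For any vector $y$, orthogonality of the ranges gives

$$(RL)^*\operatorname{diag}(y)\,RL=\operatorname{diag}(y^TQV),\qquad L'R\operatorname{diag}(y)\,(L'R)^*=\operatorname{diag}(VQy).$$

Iterating and using (H5), we obtain for $m\ge1$

$$\|(RL)^m\|^2,\ \|(L'R)^m\|^2\le M\|R\|^2\tilde\rho^{\,m-1}.$$

Both Neumann series converge, and they give the upper bound in (6).

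For the lower bound, apply $G_0$ to $x\otimes\mathsf v$, where $\mathsf v$ is the vacuum. The operator $L'R$ annihilates this vector, so the result is the orthogonal sum $\sum_m(RL)^m(Rx\otimes\mathsf v)$. The term $m=0$ gives $\Gamma\ge\|R\|$. Taking $x=e_j$ shows that every entry of $\mathbf 1^T\sum_{m\ge0}(QV)^mQ$ is at most $\Gamma^2$. Hence the column sums of $\sum_{m\ge1}(QV)^m$ are at most $M\Gamma^2$. This matrix has the eigenvalue $\rho/(1-\rho)$, which proves (6).

On $U$ we have $\Gamma\le CN^5=C\epsilon^{-1/4}$. By (4), only $|\lambda|\le n^{2M}$ needs attention. Whp all delays are at most $n$, and then $\Delta$ is $n^C$-Lipschitz on that half-disc. A union bound over a sufficiently fine net of polynomial size in this part of $U$ completes the proof, since $\theta=o(\epsilon^{1/4})$. ∎

A large resolvent does not by itself imply a nearby root. The next lemma limits how large the resolvent can be when there is no root.

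**Lemma 3.** *Fix $0<h\le1$. Let $z$ be deterministic, with $3h\le\operatorname{Re}z\le a_1+1$ and $|z|\le n^{3M}$. Whp, either there is a root with $\operatorname{Re}\lambda\ge\operatorname{Re}z-2h$, or $\log\|G\|\le\Lambda$ on the disc $|\lambda-z|\le h$.*

*Proof.* Constants in this proof may depend on $h$. Put $a_0=\operatorname{Re}z-2h$, and first fix $\lambda$ on the line $\operatorname{Re}\lambda=a_0$.

*Step 1: small values are unlikely.* Each variable $\zeta=e^{-\lambda d_{ij}}$ satisfies $\mathbb P(|\zeta-y|\le t)\le Ct^c$ for all $y\in\mathbb C$. Indeed, the exponential moment in (H3) controls the event $|\zeta|<\sqrt t$. Outside that event, $|\zeta-y|\le t$ confines $d_{ij}$ to an interval of length at most $2\sqrt t/a_0$. For $n$ independent variables of this kind, it follows that

$$\mathbb P\Big(\Big|c_0+\sum_{j=1}^nc_j\zeta_j\Big|<t\max_{j\ge0}|c_j|\Big)\le C(nt)^c.\tag{8}$$

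To see this, assume $t\le1/2$. If $|c_0|\ge2n\max_{j\ge1}|c_j|$, the event is empty. Otherwise, condition on all the variables except the one with the largest coefficient.

*Step 2: minors along a path.* Condition on weights satisfying (H4), and choose a simple path as in (H4) for each ordered pair of distinct neurons. Label the vertices of one such path $0,1,\dots,l$, so that $|w_{j,j-1}|\ge n^{-M}$. For $1\le m\le l$ and $0\le q\le m$, let $f_{mq}$ be the minor of $G$ with rows $\{0,\dots,m-1\}$ and columns $\{0,\dots,m\}\setminus\{q\}$.

In $\Delta$, replace row $j$ by $p_je_j^T$ for $0\le j<q$, and by $-w_{j,j-1}e_{j-1}^T$ for $q<j\le m$. Call the resulting determinant $D'$. Jacobi's identity for complementary minors gives

$$D'=\pm f_{mq}\det\Delta\prod_{0\le j<q}p_j\prod_{q<j\le m}w_{j,j-1},$$

and hence $|f_{mq}|\le n^{Mm}|D'/\det\Delta|$.

Now restore the $m$ rows one at a time. At each step the new determinant is affine in the variables $\zeta$ of the restored row. Its coefficients are independent of those variables, and one of them is the previous determinant. By (8),

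$$\mathbb P\big(|\det\Delta|<t^m|D'|\big)\le Cm(nt)^c.$$

Let $Y(\lambda)$ be the maximum of $\log^+|f_{mq}(\lambda)|$ over all chosen paths and all $m,q$, with $Y=0$ at a root. A union bound gives, for $x\ge0$,

$$\mathbb P\big(Y>\ell(M\log n+x)\big)\le Cn^5(ne^{-x})^c.$$

Thus $\mathbb EY\le C\ell\log n$, uniformly on the line.

Let $\mu_\lambda$ denote harmonic measure on the line, seen from a point $\lambda$ to its right. Put $z_t=a_0+t+i\operatorname{Im}z$ and $\mu=\mu_{z_1}$. By Markov's inequality, whp

$$\int Y\,d\mu\le\ell\log^2n.\tag{9}$$

*Step 3: the principal minors are not small at $z_B$.* Whp $\|G(z_B)\|\le C$, by Lemmas 1 and 2. By the Chernoff bound and (H2), whp every row and column of $A(z_B)$ has squared Euclidean norm at most $2M$. Also $\ell\log n/M\le|p_i(z_B)|\le n^C$.

Consider the identity

$$G=P^{-1}\big[1+(A+AGA)P^{-1}\big].$$

At $z_B$, every principal block of $A+AGA$ of size at most $\ell$ has norm at most $C\ell$. The corresponding block of the bracket is therefore within $1/2$ of the identity. Consequently

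$$\log|f_{mm}(z_B)|\ge-C\ell\log n.\tag{10}$$

*Step 4: analytic continuation.* Suppose that (9) and (10) hold and that there is no root in $\operatorname{Re}\lambda\ge a_0$. By (4), every minor $f$ of $G$ is bounded and analytic there. It therefore satisfies the Poisson inequality

$$\log|f(\lambda)|\le\int\log|f|\,d\mu_\lambda.\tag{11}$$

Write $\log^-x=\max(-\log x,0)$. Since $\mu/B\le\mu_{z_B}\le B\mu$, the inequalities (9)–(11) give

$$\int\log^-|f_{mm}|\,d\mu\le2B^2\ell\log^2n.$$

Expanding a determinant in which row $0$ of $G$ is repeated yields

$$\sum_{q=0}^m(-1)^qG_{0q}f_{mq}=0.$$

Starting from $G_{00}=f_{11}$ and solving successively for $G_{0m}$, we obtain on the line

$$\max_{m\le l}\log^+|G_{0m}|\le(l+1)Y+l\log l+\sum_{m=1}^l\log^-|f_{mm}|.$$

Every entry of $G$ occurs in this way, so $\int\log^+|G_{ij}|\,d\mu\le CB^2\ell^2\log^2n$ for all $i,j$. On the disc $|\lambda-z|\le h$ we have $\mu_\lambda\le C\mu$. Applying (11) to each entry gives

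$$\log\|G\|\le\log n+CB^2\ell^2\log^2n\le\Lambda.\qquad∎$$

*Proof of Theorem 1.* (a) By (H5), $\|R\|$ is bounded independently of $n$ on $\operatorname{Re}\lambda\ge0$. Every point of this half-plane with $\rho\le1-\delta$ therefore lies in $U$, and Lemma 2 applies. If $\rho_*\le1-\delta$, these points fill the half-plane, since $r$ is nonincreasing.

(b) Put $\eta=1/\Lambda$. By Lemma 1, (H5) and the choice of $K$, the half-plane $\operatorname{Re}\lambda\ge\alpha+\eta$ lies in $U$. Thus whp

$$\|G(\lambda)\|\le C\epsilon^{-1/4}\quad\text{for }\operatorname{Re}\lambda\ge\alpha+\eta.\tag{12}$$

This proves the upper bound on the real parts of the roots.

For the lower bound, choose $\lambda_*$ on the line $\operatorname{Re}\lambda=\alpha$ as follows. If $\alpha=\bar\alpha$, take a zero of $\det\bar\Delta$. Otherwise $r(\alpha)=1$, and we take a point with $\rho=1$. In both cases such a point exists by (4) and compactness.

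Move horizontally from $z=\lambda_*+\eta$ toward $\lambda_*$, and stop at the first point $\lambda_1$ where $\|R\|=\epsilon^{-1/2}$ or $\rho=1-\epsilon$. This point is deterministic, and (6) gives $\Gamma\ge c\epsilon^{-1/2}$ there. By Lemma 2, whp

$$\|G(\lambda_1)\|\ge c/\theta.\tag{13}$$

Fix $0<h\le\delta/3$, and work on the event where (12), (13) and the conclusion of Lemma 3 hold. Suppose that no root has $\operatorname{Re}\lambda\ge\operatorname{Re}z-2h$. Then $\log\|G\|$ is subharmonic on the left half of the disc $|\lambda-z|\le h$. It is controlled by (12) on the diameter and is at most $\Lambda$ on the arc. The harmonic measure of the arc from $\lambda_1$ is at most $(4/\pi)\arctan(\eta/h)\le2\eta/h$. Hence

$$\|G(\lambda_1)\|\le Ce^{2/h}\epsilon^{-1/4}.$$

This contradicts (13), because $\theta=o(\epsilon^{1/4})$. So whp some root has real part at least $\alpha-2h$, and $h$ is arbitrarily small.

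(c) In the first case $\alpha\ge\bar\alpha\ge\delta$. In the second, $r(0)\ge1+\delta$, so $\alpha>0$ and $r(\alpha)=1$. By (H5), $r(-\delta/2)$ is at most a constant $C_\delta$. Convexity gives

$$\log(1+\delta)\le\frac{\alpha}{\alpha+\delta/2}\log C_\delta.$$

In both cases $\alpha$ is bounded away from zero, and (b) applies. ∎

We now return to the gamma distributed delays of [1], with fixed mean $T$ and shape $\kappa$. Their Laplace transform is $\hat g(\lambda)=(1+\lambda T/\kappa)^{-\kappa}$. Take $p_i=1+\lambda$, and let each line be present independently with probability $k/n$ and carry the weight $-b/k$, where $b>0$. Assume that $k$ grows faster than every power of $\log n$ and that $k/n\to\varphi\in[0,1]$. We call this the *inhibitory network*.

With $J=\mathbf 1\mathbf 1^T/n$, we have

$$R=\frac{1-J}{1+\lambda}+\frac{J}{1+\lambda+b\hat g(\lambda)}.$$

The last denominator vanishes when $(1+\lambda)(1+\lambda T/\kappa)^\kappa=-b$, which is the characteristic equation of [1]. All entries of $V$ are equal, so

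$$\rho(\lambda)=\frac{b^2}{k}\Big(\hat g(2\operatorname{Re}\lambda)-\frac kn|\hat g(\lambda)|^2\Big)\Big(\frac{1-1/n}{|1+\lambda|^2}+\frac{1/n}{|1+\lambda+b\hat g(\lambda)|^2}\Big).\tag{14}$$

Suppose that either $b$ or $b/\sqrt k$ is fixed. Then (H1)–(H3) and the second inequality of (H5) hold for large $M$. For (H4), a union bound shows that whp every set of $m\le n/2$ neurons has at least $m/2$ outside neighbors in each direction. Indeed, the failure probability for a given $m$ is at most $2n^{2m}e^{-km/4}$. The diameter is therefore $O(\log n)$.

If $b$ is fixed, $1+\lambda+b\hat g$ is a fixed function with finitely many zeros in the relevant half-plane, which gives the rest of (H5). When the averaged equation is stable, (14) gives $\rho_*=O(1/k)$. Theorem 1 thus confirms the phase diagram of [1] away from its boundaries, including the reentrant stability for $\kappa>1$.

Now let $\kappa\le1$. Then $\operatorname{Re}\hat g>0$ for $\operatorname{Re}\lambda>-\kappa/T$. For large $M$ and every $b$, it follows that $\bar\alpha=-1/(2M)$ and $\|R\|\le4/3$. So (H5) also holds when $b$ grows with $k$, and (14) gives the threshold.

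**Corollary 1.** *In the inhibitory network, let $\kappa\le1$ and $b=b_0\sqrt k$ with $b_0>0$ fixed. The network is whp stable if $b_0<b_*$ and whp unstable if $b_0>b_*$, where*

$$b_*^2=\inf_{\omega>0}\frac{1+\omega^2}{1-\varphi\,(1+\omega^2T^2/\kappa^2)^{-\kappa}}.\tag{15}$$

Thus $\kappa=1$ separates a bounded critical gain from one of order $\sqrt k$, which is the scale of feedback in balanced networks [16].

For full connectivity and exponential delays, (14) becomes

$$\rho(\lambda)=\frac{b_0^2T^2}{(1+2T\operatorname{Re}\lambda)\,|1+T+T\lambda+1/\lambda|^2}+O(1/n).$$

On the closed right half-plane, the leading term attains its maximum only at $\lambda=\pm i/\sqrt T$. The critical gain is therefore

$$b\sim(1+1/T)\sqrt n.\tag{16}$$

Slightly above it, Theorem 1(a) places all unstable roots near $\pm i/\sqrt T$. All weights are equal in this example, so the only disorder behind this oscillatory instability is that of the delays.

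Can a large oscillation coexist with the stable stationary state? The simulations of the averaged equation in [1] found none. We can exclude it in the network itself up to a gain of the same order as (15).

**Theorem 2.** *In the inhibitory network, let $\kappa\le1$ and $b=b_0\sqrt k$ with fixed $b_0<1/\sqrt2$. Let $F$ be bounded, nondecreasing and 1-Lipschitz. Whp, for every choice of stimuli, Eq. (1) has a unique stationary state, and every solution with continuous initial history converges to it.*

*Proof.* We use a multiplier of the type introduced by Zames and Falb [17]. Put $\Omega=n^{1/\kappa}$ and $\psi(\omega)=(1+i\omega/\Omega)^{-1}$, and fix $\vartheta\in(\sqrt2\,b_0,1)$. We claim that whp the Hermitian part of $\psi(\omega)A(i\omega)$ is at most $\vartheta$ for all real $\omega$.

Its mean is $-b\operatorname{Re}(\psi\hat g)J$. Since $\operatorname{Re}\hat g\ge0$,

$$-b\operatorname{Re}(\psi\hat g)\le b|\hat g||\psi-1|\le Cb|\omega|^{-\kappa}\min(1,|\omega|/\Omega)\le Cb/n\to0.$$

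Its centered part has $\sigma^2\le b_0^2/2+o(1)$ and $v,\beta=O(k^{-1/2})$. By (5) and a net as in Lemma 2, whp this part has norm at most $\sqrt2\,b_0+o(1)$ for all $|\omega|\le n^2\Omega$. At higher frequencies $\|\psi A\|\le1/n$. This proves the claim.

A stationary state $x^*$ exists by Brouwer's theorem. Let $u_i$ be the deviation of the argument of $F$ in (1) from its stationary value, and let $y_i$ be the deviation of the value of $F$. After a finite time, which we take as the new origin,

$$\dot u_i+u_i=\sum_jw_{ij}y_j(t-d_{ij}).$$

Convolve this equation on $[0,t]$ with $\phi(t)=\Omega e^{-\Omega t}$. The left side becomes

$$u+(\Omega-1)(u-\phi*u)-\phi(t)u(0).$$

We have $y\cdot u\ge|y|^2$. Also $y=\nabla\Psi(u)$ for a convex $\Psi\ge0$ with $\Psi(0)=0$. Extend $u$ by zero to negative times and integrate the inequality

$$y(t)\cdot\big(u(t)-u(t-t')\big)\ge\Psi(u(t))-\Psi(u(t-t')).$$

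This shows that $\int_0^ty\cdot(u-\phi*u)\ge0$.

Now multiply the convolved equation by $y$ and integrate. Apply Plancherel's theorem and the claim to $y$ truncated to $[0,t]$. We obtain

$$\int_0^t|y|^2\le\vartheta\int_0^t|y|^2+C',$$

where $C'$ comes from the initial data and does not depend on $t$. Hence $y\in L^2$. Since $\dot x=-(x-x^*)+y$, we conclude that $x\to x^*$. Uniqueness follows from this convergence. ∎

Could another architecture, element or delay law restore perfect stability? Suppose that all elements have the same $p$ and all delays have the same law, with Laplace transform $\hat g$. Suppose also that all row and column sums of $(\mathbb Ew_{ij}^2)$ equal $S^2$, and that $p$, $\hat g$ and $S$ do not depend on $n$.

**Corollary 2.** *Under these assumptions and (H1)–(H5), the network is whp unstable if, for some real $\omega$,*

$$S^2\big(1-2|\hat g(i\omega)|^2\big)>|p(i\omega)|^2.\tag{17}$$

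*For every $p$ and every delay law allowed by (H1) and (H3), this inequality holds once $S$ is large enough.*

*Proof.* By continuity, there is a fixed $\lambda=a+i\omega$ with $a>0$ and $S^2(\hat g(2a)-2|\hat g(\lambda)|^2)>|p(\lambda)|^2$. Suppose that $\alpha<a$. Applying Cauchy–Schwarz to $(R\bar\Delta)_{ii}=1$ shows that every row sum of $Q(\lambda)$ is at least

$$\big(|p|^2+2\epsilon|p|+S^2|\hat g(\lambda)|^2\big)^{-1}.$$

Every row sum of $V(\lambda)$ is at least $S^2(\hat g(2a)-|\hat g(\lambda)|^2)$. So $\rho(\lambda)>1$ for large $n$, contradicting Lemma 1. Hence $\alpha\ge a$, and Theorem 1(b) applies.

Finally, the delay law has no atoms, so $\inf_\omega|\hat g(i\omega)|=0$ by Wiener's theorem. ∎

Is strong dispersion at least harmless? Let $n$ be a power of two, let $p_i=1+\lambda$, and take the weight matrix $SO$, where $S<1$ and $O$ is the Sylvester–Hadamard matrix divided by $\sqrt n$. The matrix $O$ is symmetric, with eigenvalues $\pm1$ in equal numbers. Since $\|SO\|<1$, the network is stable for any common delay, and the averaged equation is stable for any delay law.

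With independent gamma delays, (H1)–(H5) hold for large $M$, and

$$\rho(i\omega)=\frac{S^2}{2}\big(1-|\hat g(i\omega)|^2\big)\sum_\pm\frac1{|1+i\omega\pm S\hat g(i\omega)|^2}.$$

At $S=1$, this expression tends to $T^2/[2\kappa(1+T)^2]$ as $\omega\to0$. If that limit exceeds one, we choose a small $\omega>0$ and then $S$ close to one, and apply Theorem 1(c).

**Corollary 3.** *If $\kappa<T^2/[2(1+T)^2]$, there is an $S<1$ for which this network is whp unstable.*

These shapes lie inside the range $\kappa\le1$ in which the equation of [1] is perfectly stable. Strong dispersion can therefore destabilize a network that is stable with any common delay.

In summary, under (H1)–(H5) the dispersion of independent delays has two effects. It smooths the coherent feedback, which the averaged equation records, and it scatters signals into an incoherent loop with power gain $\rho$. Apart from marginal cases, the averaged equation and $\rho$ together decide stability. The question left open in [1], whether the delay distribution alone can secure perfect stability, thus has a negative answer for individual networks in this class. Our results do not cover sign neurons, bounded degrees, reciprocal delays $d_{ij}=d_{ji}$, or gains much larger than $\sqrt k$. It would be interesting to know what nonlinear state appears beyond the threshold (16).

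---

[1] T. Omi and S. Shinomoto, *Can distributed delays perfectly stabilize dynamical networks?*, arXiv:0710.3475.

[2] F. M. Atay, Phys. Rev. Lett. **91**, 094101 (2003).

[3] S. Bernard and F. Crauste, *Optimal linear stability condition for scalar differential equations with distributed delay*, arXiv:1405.7333.

[4] J. Touboul, *Limits and dynamics of stochastic neuronal networks with random heterogeneous delays*, arXiv:1209.2596.

[5] R. M. May, Nature **238**, 413 (1972).

[6] V. K. Jirsa and M. Ding, Phys. Rev. Lett. **93**, 070602 (2004).

[7] C. Bimbard, E. Ledoux and S. Ostojic, *Instability to a heterogeneous oscillatory state in randomly connected recurrent networks with delayed interactions*, arXiv:1605.07977.

[8] Y. Ahmadian, F. Fumarola and K. D. Miller, Phys. Rev. E **91**, 012820 (2015).

[9] C. Bordenave and M. Capitaine, Comm. Pure Appl. Math. **69**, 2131 (2016).

[10] J. Alt, L. Erdős and T. Krüger, Probab. Math. Phys. **2**, 221 (2021).

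[11] Y. Han, *Spectral radius concentration for inhomogeneous random matrices with independent entries*, arXiv:2501.01079.

[12] Y. Han and Z. Song, *A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices*, arXiv:2611.25547.

[13] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, arXiv:2201.05142.

[14] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, *Matrix concentration inequalities and free probability II. Two-sided bounds and applications*, arXiv:2406.11453.

[15] F. Lehner, Amer. J. Math. **121**, 453 (1999).

[16] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[17] G. Zames and P. L. Falb, SIAM J. Control **6**, 89 (1968).
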